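\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{d_{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title[Matrix models for sums of rotated matrices]
{Matrix models for sums of small randomly rotated matrices: a dimension-free Berry-Esseen theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $S$ be a sum of independent Haar unitary conjugates of traceless Hermitian $d\times d$ matrices of norm at most $\eps$, normalized like the traceless GUE. We prove that if $\eps$ is below an absolute constant, then $S$ is within total variation distance $C\eps^2$ of a traceless one-matrix model, with $C$ independent of $d$. The potential is computed from the finite free convolution of the characteristic polynomials. Under the same hypothesis, a model with an additional pair interaction between eigenvalues is within $C/d$ of $S$, even if the number of summands stays fixed.
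\end{abstract}
\maketitle

\section{Introduction}

Let $A_1,\dots,A_n$ be Hermitian $d\times d$ matrices with characteristic polynomials $p_1,\dots,p_n$, let $U_1,\dots,U_n$ be independent Haar unitaries, and put
$$S=X_1+\dots+X_n,\qquad X_i=U_iA_iU_i^*.$$
Marcus, Spielman and Srivastava \cite{MSS} showed that $p(x)=\E\det(x-S)$ is the finite free convolution $p_1\boxplus_d\dots\boxplus_dp_n$, an operation which goes back to Walsh \cite{Wal}. Marcus \cite{Mar} proved a central limit theorem for it, with a Hermite polynomial as the limit. Arizmendi and Perales \cite{AP23} obtained the rate $C_d/\sqrt n$ in L\'evy distance, and pointed out that the growth of their constant $C_d$ is an obstacle to letting $d\to\infty$.

In this paper we ask how much of the random matrix $S$ is remembered by the polynomial $p$. We show that, when the summands are small, $p$ determines the whole law of $S$ up to a small error in total variation, and that this error does not grow with $d$.

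Write $\tr=\frac1d\Tr$. Throughout we assume that $d\ge2$ and
\begin{equation}\label{hyp}
\tr A_i=0,\qquad \sum_{i=1}^n\tr A_i^2=1-d^{-2},\qquad \eps:=\max_i\|A_i\|.
\end{equation}
Then $S$ has the covariance of the traceless GUE. However, the GUE cannot serve as the approximating law. If $n$ is fixed and $d\to\infty$, the spectrum of $S$ follows a free convolution, which in general is not a semicircle law, and then the distance to the GUE tends to $1$. We therefore replace the potential $x^2/2$ by one built from $p$.

Given real numbers $(r_k)_{k\ge2}$ with $r_2=1$, let
\begin{equation}\label{h}
h(x,s)=1-xs+\sum_{k\ge2}r_ks^k,\qquad
\rho=\sup\Big\{t\ge0:\sum_{k\ge3}|r_k|t^{k-2}\le\tfrac14\Big\}.
\end{equation}
If $\rho\ge8$ and $|x|\le\rho/8$, then $h(x,\cdot)$ has exactly two zeros $s_\pm(x)$ in $|s|<\rho$ (Section \ref{sec:pot}). The \emph{potential} of $(r_k)$ is the $C^1$ function $V$ on $\mathbb R$ with $V(0)=0$ and
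$$V'(x)=s_+(x)+s_-(x)\quad\text{for }|x|\le\rho/8,\qquad V''(x)=1\quad\text{for }|x|>\rho/8.$$
Let $\nu_V$ and $\widehat\nu_V$ be the probability measures with density proportional to $e^{-d\Tr V(X)}$ on the traceless Hermitian matrices and on all Hermitian matrices, respectively.

\begin{thm}\label{main}
There are absolute constants $\eps_0,C>0$ with the following property. Assume \eqref{hyp} with $\eps\le\eps_0$. Let $\kappa_k(p)$ be the finite free cumulants of $p=p_1\boxplus_d\dots\boxplus_dp_n$, and put
$$r_k=\frac{d^k\,\kappa_k(p)}{d(d+1)\cdots(d+k-1)}\quad(2\le k\le d),\qquad r_k=0\quad(k>d).$$
Then the potential $V$ of $(r_k)$ is well defined and uniformly convex, and
$$\tv(S,\nu_V)\le C\eps^2,\qquad \tv\Big(S+\frac{\gamma}{d}I,\ \widehat\nu_V\Big)\le C\eps,$$
where $\gamma$ is an independent standard normal variable.
\end{thm}

For $A_i=A/\sqrt n$ the two bounds are $C\|A\|^2/n$ and $C\|A\|/\sqrt n$. The first one shows that two such sums with the same expected characteristic polynomial have almost the same law. Its order cannot be improved (Proposition \ref{sharp}). The second one shows that, after a common random shift, all $d$ eigenvalues of $S$ are jointly close to a determinantal point process.

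Our second result describes what $p$ misses, with an error which vanishes as $d\to\infty$ for a fixed number of summands. Let $\mu_i$ be the spectral distribution of $(1-d^{-2})^{-1/2}A_i$. Let $r_k^\infty$ be the free cumulants of $\mu=\mu_1\boxplus\dots\boxplus\mu_n$, and let $V_\infty$ be their potential.

\begin{thm}\label{second}
There are absolute constants $\eps_0,C>0$ such that, under \eqref{hyp} with $\eps\le\eps_0$, the law of $S$ is within total variation distance $C/d$ of the law on traceless Hermitian matrices with density proportional to
$$\exp\Big(-d\sum_{j}V_\infty(\lambda_j)-\frac12\sum_{j,l}W(\lambda_j,\lambda_l)\Big).$$
Here $\lambda_1,\dots,\lambda_d$ are the eigenvalues, and $W\in C_c^\infty(\mathbb R^2)$ is a symmetric function which depends only on $\mu_1,\dots,\mu_n$. It is analytic near $(\operatorname{supp}\mu)^2$ and satisfies $\|W\|_{C^2}\le C\eps$ and $\int W(x,y)\,d\mu(y)=0$.
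\end{thm}

Describing the law of $S$ is known as the randomized Horn problem. There are exact formulas by oscillatory integrals \cite{CMZ}, and asymptotic results on large deviations \cite{NS}, linear statistics \cite{MSnS} and local statistics \cite{BES,CL}. These results already apply to two summands, but they do not give approximations in total variation. Such approximations are known for Wishart matrices, which become Gaussian when $n\gg d^3$ \cite{BDER,JL,RR} and admit further approximations at intermediate scales \cite{CW}; those proofs start from the explicit Wishart density. Log-gases with additional interactions are studied in \cite{GV,BGK}, and Figalli and Guionnet \cite{FG} obtained them from perturbative several-matrix models, again given by a density. For $\mu$ itself one has the free Berry-Esseen theorem \cite{CG,MaS} and the superconvergence theorem of Bercovici and Voiculescu \cite{BV}. Our theorems may be seen as superconvergence for the law of the matrix.

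The main tool is a linear recursion for the derivatives of the density of $S$. Up to errors of order $1/d$ it is governed by the Toeplitz operator with symbol $1/s+R(s)$, the operator with which Voiculescu \cite{Voi} introduced the $R$-transform. Factoring the symbol identifies the logarithmic derivative of the density with $-V'(S)$, and a logarithmic Sobolev inequality finishes the proof.

Section 2 collects the preliminaries. Theorem \ref{main} is proved in Section 3 and Theorem \ref{second} in Section 4.

\section{Preliminaries}

The letters $C,c$ denote positive absolute constants which may change from line to line. We always assume $\eps\le\eps_0$, where $\eps_0$ is chosen last.

\subsection{Finite free cumulants}
For a monic $p(x)=\sum_k(-1)^ka_kx^{d-k}$ put $\widehat p(t)=\sum_k(-1)^ka_kt^k/(d)_k$, where $(d)_k=d(d-1)\cdots(d-k+1)$. Then $p=\widehat p(\partial_x)x^d$ and $p\boxplus_dq=\widehat p(\partial_x)\widehat q(\partial_x)x^d$. The finite free cumulants \cite{AP18} are defined by
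$$-\frac1d\log\widehat p(ds)=\sum_{k=1}^d\frac{\kappa_k}{k}s^k+O(s^{d+1}),$$
and we set $\kappa_k=0$ for $k>d$. They are additive under $\boxplus_d$. If the roots have moments $m_k$ with $m_1=0$, then $\kappa_2=\frac d{d-1}m_2$ and, for $d\ge3$, $\kappa_3=\frac{d^2}{(d-1)(d-2)}m_3$. In particular $r_2=1$ in Theorem \ref{main}.

We need the following comparison; see \cite{AF} for a related one between the two $R$-transforms.

\begin{lem}\label{cum}
Let $A$ be traceless Hermitian and $v=\tr A^2$. Let $\kappa_k$ be the finite free cumulants of its characteristic polynomial $p$, and $\kappa_k^\infty$ the free cumulants of its spectral distribution. Then
$$|\kappa_k|+d\,|\kappa_k-\kappa_k^\infty|\le C^kv\|A\|^{k-2},\qquad k\ge2.$$
\end{lem}

\begin{proof}
Assume $\|A\|=1$, so that $dv\ge1$, and let $|s|\le1/10$. By the Grace-Walsh-Szeg\H o theorem, $\widehat p(ds)=\sum_{k\le d}z^k/k!$ for some $|z|\le d/10$. This differs from $e^z$ by at most $(e/10)^{d+1}e^{d/10}<e^{-d/10}$, so it is not zero. Since $\Tr A=0$, we have $|\det(1+tA)|\le e^{dv/2}$ for $|t|=1$, whence $|a_k|\le e^{dv/2}$. As $d^k/(d)_k\le e^k$, we get $|\widehat p(ds)|\le e^{dv}$. The Borel-Carath\'eodory inequality now gives $|\kappa_k|\le2k10^kv$.

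Put $R(s)=\sum_k\kappa_{k+1}s^k$, $g=p'/(dp)$ and $u_k=p^{(k+1)}/(d^kp')$. Commuting $\widehat p(\partial_x)$ with $x$ gives $d\,p=xp'-R(\partial_x/d)p'$, that is,
$$x-1/g=\sum_k\kappa_{k+1}u_k.$$
The roots of $p'$ lie in $[-1,1]$, so $|u_k|\le(|x|-1)^{-k}$. Also $u_{k+1}=gu_k+(u_kg'/g+u_k')/d$. By Cauchy's estimate and induction, $|u_k-g^k|\le Ck\,98^{-k}/d$ on $|x|=100$. Hence $|x-1/g-R(g)|\le Cv/d$ on this circle. Near infinity $x-1/g=\sum_k\kappa^\infty_{k+1}g^k$, so integration against $g^{-k}g'\,dx$ yields $|\kappa_k-\kappa_k^\infty|\le C^kv/d$.
\end{proof}

Summing over $A_1,\dots,A_n$, we see that the two sequences of the introduction satisfy
\begin{equation}\label{rk}
|r_k|+|r_k^\infty|+d\,|r_k-r_k^\infty|\le(C\eps)^{k-2},\qquad k\ge3.
\end{equation}
So both have $\rho\ge\rho_0:=c/\eps$.

\subsection{The potential}\label{sec:pot}
Let $(r_k)$ be either sequence. If $x\in\mathbb C$ and $8\max(1,|x|)\le|s|\le\rho$, then $|h(x,s)/s^2-1|\le1/2$. By Rouch\'e's theorem there are exactly two zeros $s_\pm$, and $|s_\pm|<8\max(1,|x|)$. The functions $\sigma_1=s_++s_-$ and $\sigma_2=s_+s_-$ are holomorphic. By residues, $\sigma_1'(x)$ is the mean of $s^2/h$ over the circle $|s|=8\max(1,|x|)$. This mean is $1$ when $h=1-xs+s^2$. Hence, for almost every real $x$,
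\begin{equation}\label{convex}
2/3\le V''(x)\le2,\qquad |V''(x)-1|\le C\eps(1+|x|).
\end{equation}
The function
$$b(x,s)=\frac{(s-s_+)(s-s_-)}{h(x,s)}=\sum_{l\ge0}b_l(x)s^l$$
is holomorphic and bounded by $8$ for $|x|\le\rho_0/8$, $|s|\le\rho_0$. Thus, for such $x$,
\begin{equation}\label{bl}
|b_l(x)|\le8(C\eps)^l,\qquad |b_l(x)-b_l(0)|\le(C\eps)^{l+1}|x|.
\end{equation}

\begin{lem}\label{solve}
Let $T$ be Hermitian with $\|T\|\le\rho_0/8$. Let $(H_j)_{j\ge-1}$ be matrices, finitely many of them nonzero, and put $\Delta_j=H_{j-1}-TH_j+\sum_{k\ge2}r_kH_{j+k-1}$. Then
$$H_{j+1}-\sigma_1(T)H_j+\sigma_2(T)H_{j-1}=\sum_{l\ge0}b_l(T)\Delta_{j+l},\qquad j\ge0.$$
\end{lem}

\begin{proof}
Apply the linear map $f(x)s^m\mapsto f(T)H_{j+m-1}$ to the identity $s^2-\sigma_1s+\sigma_2=bh$.
\end{proof}

\subsection{Functional inequalities}
Let $\langle X,Y\rangle=d\Tr XY$, and let $|\cdot|$ be the corresponding norm on Hermitian matrices. Let $\HH$ be the space of traceless Hermitian matrices, $\Pi H=H-\tr H$, and $(E_\alpha)$ an orthonormal basis of $\HH$. For every matrix $H$,
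\begin{equation}\label{magic}
\sum_\alpha E_\alpha HE_\alpha=\tr H-d^{-2}H,\qquad \sum_\alpha E_\alpha\tr(E_\alpha H)=d^{-2}\Pi H.
\end{equation}
For a random matrix we write $\|H\|_2=(\E\tr H^*H)^{1/2}$. Thus $\E|H|^2=d^2\|H\|_2^2$ if $H$ is Hermitian.

We use some consequences of the Bakry-\'Emery criterion \cite{AGZ,BGL}. Let $\nu\propto e^{-\Psi}$ be a law on a Euclidean space with $\Psi-|\cdot|^2/4$ convex, and let $T$ have a smooth positive density $f$. Pinsker's inequality and the logarithmic Sobolev inequality give
\begin{equation}\label{lsi}
2\tv(T,\nu)^2\le \operatorname{Ent}(T\,|\,\nu)\le\E|\nabla\log f(T)+\nabla\Psi(T)|^2.
\end{equation}
To check convexity we use that a symmetric convex function of the eigenvalues is a convex function of the matrix \cite{Dav}.

We may take $(U_i)\in SU(d)^n$. Let $L_{i\alpha}$ be the derivative along $U_i\mapsto e^{\mathrm itE_\alpha}U_i$, so that $L_{i\alpha}X_i=\mathrm i[E_\alpha,X_i]$. Let $D=(L_{i\alpha})$ be the gradient and $D^*$ its adjoint. The metric in which these fields are orthonormal has Ricci curvature $1/2$. Hence $D^*D$ has spectral gap at least $1/2$, its semigroup is hypercontractive with absolute constants, and $\PP(|F-\E F|>t)\le2e^{-t^2/4}$ for $1$-Lipschitz $F$.

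Let $\mathcal P_m$ be the space of polynomials of degree at most $m$ in the coordinates of $X_1,\dots,X_n$, possibly with values in a Euclidean space. Each $L_{i\alpha}$ preserves $\mathcal P_m$. A highest weight $(t_j)$ in $\HH^{\otimes m}$ has $\sum t_j=0$ and $\sum|t_j|\le2m$, so its Casimir eigenvalue $\frac1d\sum t_j(t_j+d+1-2j)$ is at most $\ell_m:=2m(1+m/d)$. Since $\ell_m$ is superadditive,
\begin{equation}\label{bern}
D^*D\le\ell_m\ \text{ on }\mathcal P_m,\qquad \|F\|_{L^4}\le C^{\ell_m}\|F\|_{L^2}\ \text{ for }F\in\mathcal P_m.
\end{equation}

\section{Proof of Theorem \ref{main}}

We first bound the derivatives of the density of a slightly smoothed $S$. Then we find the recursion which they satisfy, and solve it.

\subsection{Smoothness of the sum}
Let $J$ be the differential of $S$, that is, the operator with columns $L_{i\alpha}S$. Then
$$\tau:=\tfrac12JJ^*,\qquad \tau H=\tfrac12\sum_i[X_i,[X_i,H]].$$
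Up to the factor $\frac12$ this is the Malliavin matrix of $S$; compare \cite{Mec} for its use in Stein's method. Since $\sum\|A_i\|^2\le d$, we have $0\le\tau\le2d$. By Schur's lemma and \eqref{hyp}, $\E\tau$ is the identity of $\HH$.

The first estimate below is of quantum expander type \cite{Has}. We prove it by a dyadic argument in the style of Bilu and Linial \cite{BL}.

\begin{lem}\label{tau}
As an operator on $\HH$, $\tau$ satisfies $\PP(\|\tau-1\|>10^{-3})\le e^{-cd/\eps^2}$. Moreover, $\PP(\|S\|>y)\le e^{-cdy\min(y,1/\eps)}$ for $y\ge C$.
\end{lem}

\begin{proof}
Let $u$ be a unit vector and $H$ a Hermitian matrix with $\|H\|\le1/2$. Conditioning a complex Gaussian vector on its direction and using Jensen's inequality, we get
$$\E\exp(d\,u^*U_iHU_i^*u)\le\det(1-H)^{-1}\le\exp(\Tr H+\Tr H^2).$$
Take $H=\pm\frac14\min(y,1/\eps)A_i$, and use Chernoff's bound and a $\frac14$-net of $9^{2d}$ unit vectors. This gives the second claim. With $H=A_i^2/(2\eps^2)$ the same argument gives $\|\sum X_i^2\|\le6$ outside an event of probability $e^{-cd/\eps^2}$.

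Let $\mathcal Q_r$ be the set of Hermitian matrices of rank at most $r$ and norm at most $1$. Put $\beta(H,H')=\Tr(H(\tau-\Pi)H')$, and fix a small $\delta>0$. For $H\in\mathcal Q_r$, the function
$$(\Tr H\tau H)^{1/2}=\Big(\tfrac12\sum_i\|[X_i,H]\|_{HS}^2\Big)^{1/2}$$
is $3\eps/\sqrt d$-Lipschitz on $SU(d)^n$. Its mean square is $\Tr(H\Pi H)\le r$. So $\PP(|\beta(H,H)|>\delta r)\le2e^{-c\delta^2rd/\eps^2}$ when $\eps\le c\delta$.

The set $\mathcal Q_r$ has a $\frac1{10}$-net in operator norm of size $e^{Crd}$. The error of approximation is a sum of two elements of $\frac1{10}\mathcal Q_r$. Hence the supremum of $|\beta|$ on $\mathcal Q_r^2$ is at most twice its maximum on the net. By polarization and a union bound, $|\beta|\le\delta r$ on $\mathcal Q_r^2$ for all $r$, outside an event of probability $e^{-c\delta^2d/\eps^2}$.

If also $\|\sum X_i^2\|\le6$, then $\|(\tau-\Pi)H\|\le14\|H\|$. Therefore
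$$|\beta(H,H')|\le\min\{\delta\max(r,r'),\,14\min(r,r')\},\qquad H\in\mathcal Q_r,\ H'\in\mathcal Q_{r'}.$$
Ordering the eigenvalues by modulus and grouping them in blocks of size $2^j$, write any Hermitian $H$ as $\sum_jt_jH_j$ with $H_j\in\mathcal Q_{2^j}$, $t_j\ge0$ and $\sum2^jt_j^2\le3\Tr H^2$. Then
$$|\beta(H,H)|\le\sum_{j,l}t_jt_l2^{(j+l)/2}\min\{\delta2^{|j-l|/2},14\cdot2^{-|j-l|/2}\}\le C\sqrt\delta\,\Tr H^2.$$
It remains to choose $\delta$ with $C\sqrt\delta\le10^{-3}$.
\end{proof}

Let $G$ be an independent standard Gaussian vector in $\HH$, that is, a traceless GUE matrix. Put
$$T=S+\eta G,\qquad (\eps/d)^6\le\eta\le d^{-6}.$$
The tail bound of Lemma \ref{tau} also holds for $T$, with other constants.

\begin{lem}\label{unsmooth}
We have $\tv(S,T)\le Cd^4\eta$.
\end{lem}

\begin{proof}
Let $\chi\in[0,1]$ be a $4$-Lipschitz function of $\|\tau-1\|$, equal to $1$ below $1/4$ and to $0$ above $1/2$. For $H\in\HH$ put $F=\frac12\chi\tau^{-1}H$. Since $JJ^*F=\chi H$, integration by parts gives
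$$\E[\chi\,\partial_H\phi(S)]=\E[\phi(S)D^*J^*F],\qquad D^*J^*F=2\langle S,F\rangle-\sum_{i,\alpha}\langle L_{i\alpha}S,L_{i\alpha}F\rangle.$$
Here $\E|S|\le d$, $|L_{i\alpha}S|\le2\|A_i\|$ and $|L_{i\alpha}F|\le C\|A_i\|^2|H|$. So $\E|D^*J^*F|\le Cd^3|H|$. Applying this to translates of $\phi$, we obtain $\tv(S,S+H)\le Cd^3|H|+\PP(\chi\ne1)$. Now average over $H=\eta G$ and use Lemma \ref{tau}.
\end{proof}

Let $Z=\sum z_\alpha E_\alpha$. For a matrix-valued polynomial $P=\sum_{\mathbf k}P_{\mathbf k}(X_1,\dots,X_n)z^{\mathbf k}$, let $[P]$ be the function of $T$ such that
$$\E\big([P]\phi(T)\big)=\sum_{\mathbf k}\E\big(P_{\mathbf k}\,\partial^{\mathbf k}\phi(T)\big),\qquad\phi\in C_c^\infty(\HH).$$
It exists by Gaussian integration by parts. For example, if $f$ is the density of $T$, then
\begin{equation}\label{score}
[Z]=-\nabla\log f(T)=\eta^{-1}\E(G\,|\,T).
\end{equation}
The Leibniz rule and Gaussian integration by parts give
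\begin{equation}\label{leibniz}
T[P]=\Big[(S+\eta^2Z)P+\sum_\alpha E_\alpha\partial_{z_\alpha}P\Big].
\end{equation}
In norms such as $\|P\|_2$, the $z_\alpha$ are taken to be standard complex Gaussians, independent of everything else. We set $K=10+\lceil\log_2d\rceil$, so that $d\le2^K$ and $K\le Cd$.

\begin{prop}\label{apriori}
If $P$ is homogeneous of degree $k\le2K$ in $Z$ and has coefficients in $\mathcal P_m$, then $\|[P]\|_2\le C^{k+m}\|P\|_2$.
\end{prop}

\begin{proof}
It is enough to treat scalar $P$ with real coefficients. Fix $\phi$ with $\E\phi(T)^2\le1$, and let $\psi_k=\E(\nabla^k\phi(T)\,|\,X_1,\dots,X_n)\in\HH^{\otimes k}$. Let $a_{k,m}$ be the $L^2$ norm of the projection of $\psi_k$ on $\mathcal P_m$. We claim that
\begin{equation}\label{claim}
a_{k,m}\le \bar a_{k,m}:=4^k2^m\ell_{m+k}^{k/2},\qquad k\le2K,\ m\ge0.
\end{equation}
The Hermite expansion in $G$ gives $a_{k,m}\le\sqrt{k!}\,\eta^{-k}$. Put $M=\lceil d/\sqrt\eps\,\rceil$. For small $\eps_0$ we have $\eta^{-2K}\le2^M$, so \eqref{claim} holds if $k=0$ or $m\ge M$.

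Let $m<M$, and let $F\in\mathcal P_m$ take values in $\HH^{\otimes(k+1)}$ and have $L^2$ norm $1$. We let $\tau$ and $J^*$ act on the first factor. Since $\ell_M\le Cd/\eps$, Lemma \ref{tau} and \eqref{bern} give
$$\|(1-\tau)F\|_{L^2}\le10^{-3}+2d\,e^{-cd/\eps^2}C^{d/\eps}\le10^{-2}.$$
In particular $\|J^*F\|_{L^2}\le2$. By the chain rule $D\psi_k=J^*\psi_{k+1}$, so
$$\E\langle F,\psi_{k+1}\rangle=\tfrac12\E\langle D^*J^*F,\psi_k\rangle+\E\langle(1-\tau)F,\psi_{k+1}\rangle.$$
Here $J^*F\in\mathcal P_{m+1}$ and $(1-\tau)F\in\mathcal P_{m+2}$. The operator $D^*$ preserves $\mathcal P_{m+1}$, and has norm at most $\ell_{m+1}^{1/2}$ there. Hence
$$a_{k+1,m}\le\ell_{m+1}^{1/2}\,a_{k,m+1}+10^{-2}a_{k+1,m+2}.$$
On the other hand $\ell_{m+1}^{1/2}\bar a_{k,m+1}\le\frac12\bar a_{k+1,m}$. Also $\bar a_{k+1,m+2}\le4e^2\bar a_{k+1,m}$, because $\ell_{j+2}/\ell_j\le(1+2/j)^2$. So \eqref{claim} follows by induction, upwards in $k$ and downwards in $m$.

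Finally, write $P=\langle F,z^{\otimes k}\rangle$ with $F$ a symmetric tensor. Then $\|P\|_2=\sqrt{k!}\,\|F\|_{L^2}$, and by duality $\|[P]\|_2\le\bar a_{k,m}\|F\|_{L^2}$. We conclude because $\ell_j^k/k!\le2^ke^je^{jk/d}\le C^j$ for $j=m+k$.
\end{proof}

\subsection{Loop equations}
Write $P\equiv Q$ if $\E\big((P-Q)e^{\langle Z,S\rangle}\big)=0$ for every fixed $Z$. This relation is preserved under multiplication by polynomials in $Z$. By Fourier inversion it implies $[P]=[Q]$. We now use the Schwinger-Dyson equations of the unitary group, as in \cite{CGM}, to replace $S$ by a function of $Z$.

Fix $i$, and write $X=X_i$, $A=A_i$, $m_a=\tr A^a$ and $v=m_2$. A \emph{monomial} is an expression
$$\mathsf m=d^{-2g}\,m_{a_1}\cdots m_{a_t}\,\tr(w_1)\cdots\tr(w_q)\,w_0,$$
where the $w_j$ are words in $X$ and $Z$, and each of $w_1,\dots,w_q$ contains $Z$. Its \emph{degree} is the number of letters $Z$, and its \emph{order} is $q+2g$. Its \emph{weight} is the number of letters $X$ plus $a_1+\dots+a_t$. If the degree is $k\le2K$, the order is $o\le3$ and the weight is $y$, then for fixed $X$
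\begin{equation}\label{mono}
(\E_Z\|\mathsf m\|^4)^{1/4}\le C^k\|A\|^{y}d^{-o}.
\end{equation}
Indeed, take $\|A\|=1$. If $w$ has degree $j\ge1$, then $\tr w$ has mean zero, and its gradient in $z$ has norm at most $j\|Z\|^{j-1}/d$. So \eqref{mono} follows from the Gaussian Poincar\'e inequality in $L^{16}$, H\"older's inequality, and the bound $\E\|Z\|^{16j}\le C^j$ for $j\le2K$.

\begin{lem}\label{loop}
There are real numbers $q_{k,a}$, $2\le a\le k$, which depend only on $\mu_1,\dots,\mu_n$ and satisfy $|q_{k,a}|\le(C\eps)^{k-1}$, such that
$$S\equiv\sum_{k=1}^K\Big(r^\infty_{k+1}Z^k+\sum_{a=2}^kq_{k,a}\tr(Z^a)Z^{k-a}+\mathcal E_k\Big).$$
Here $\mathcal E_k$ is homogeneous of degree $k$ in $Z$, has coefficients in $\mathcal P_{k+1}$, and satisfies $\|\mathcal E_k\|_2\le C^k\eps^{k-1}d^{-2}$. Moreover, the summands with $k=1$ and $k=2$ are exactly $Z$ and $r_3(Z^2-\tr Z^2)$.
\end{lem}

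\begin{proof}
Let $\delta_\alpha$ be the derivation with $\delta_\alpha X=[E_\alpha,X]$ and $\delta_\alpha Z=0$. Integration by parts on the group gives
\begin{equation}\label{sd}
\delta_\alpha P\equiv\langle E_\alpha,ZX-XZ\rangle P.
\end{equation}
Take a monomial in which $X$ occurs, and choose a word containing $X$. If this word is under a trace, rotate it so that it starts with $Z$. We make these choices by a fixed rule. Write the word as $Z^jX^aw$, where $a\ge1$ and $w$ is empty or starts with $Z$. Insert $E_\alpha$ after $Z^j$, apply \eqref{sd} to the whole expression, and sum over $\alpha$. Since $\sum E_\alpha[E_\alpha,X^a]=X^a-m_a$, the word can be replaced by
\begin{equation}\label{rule}
m_aZ^jw+Z^{j+1}X^{a+1}w-Z^jXZX^aw,
\end{equation}
at the price of the terms in which $\delta_\alpha$ falls on another letter $X$. These terms are computed from \eqref{magic}:
\begin{gather*}
\sum_\alpha E_\alpha H[E_\alpha,X]=\tr(H)X-\tr(HX),\\
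\sum_\alpha E_\alpha\tr([E_\alpha,X]H)=d^{-2}[X,H]=-\sum_\alpha\tr(E_\alpha H)[E_\alpha,X].
\end{gather*}
So each such letter contributes two monomials. Either a new trace containing $Z$ splits off, or a trace merges into another word with a factor $d^{-2}$. In both cases the order increases by one, and the degree and the number of letters $X$ are unchanged.

Start from $X$ and iterate. Stop at monomials which contain no $X$, or have order $3$, or have degree $K$. The weight always exceeds the degree by one. A path to a monomial of degree $k$ has $k$ steps which raise the degree, and each of these adds one letter $X$. Hence it has at most $k+1$ steps which use the first term of \eqref{rule}, and it has at most three steps which raise the order. So at most $C^{k+1}$ monomials of degree $k$ arise. The only final monomial of degree $0$ is $m_1=0$.

We next identify the terms of order zero. Let $R$ be the free $R$-transform of $A$, and consider the power series $\theta_a=\tr\big(A^a(1+sR(s)-sA)^{-1}\big)$. Then
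$$\theta_0=1,\qquad\theta_1=R(s),\qquad\theta_a=m_a+s\theta_{a+1}-s\theta_1\theta_a.$$
Evaluate a word by replacing each $Z$ with $s$ and each maximal block $X^a$ with $\theta_a$. The replacement \eqref{rule} does not change this value. So for $k<K$ the coefficient of $Z^k$ at order zero is $\kappa^\infty_{k+1}(A)$.

Since $m_1=0$, a product of moments of weight $k+1$ has modulus at most $v\|A\|^{k-1}$. Thus the coefficient of $\tr(Z^a)Z^{k-a}$ at order one is bounded by $C^kv\|A\|^{k-1}$. It is a polynomial in the moments which does not depend on $d$, nor on $K>k$, and so it is defined for every $k$. We can omit $a=1$ because $\tr Z=0$.

Let $\mathcal E_k$ collect the remaining terms of degree $k$. They are of order two without $X$, or of order three, or of degree $K$. By \eqref{mono}, $\|A\|^2\le dv$ and $d\le2^K$,
\begin{equation}\label{Ek}
\|\mathcal E_k\|_2\le C^kv\|A\|^{k-1}d^{-2}.
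\end{equation}
The bound $d\le2^K$ also lets us add and subtract the main terms of degree $K$.

We can assume that $\mathcal E_1$ and $\mathcal E_2$ do not depend on $X$. Indeed, by the spectral gap, $\mathcal E_k-\E_X\mathcal E_k=D^*F$ with $F\in\mathcal P_{k+1}$ and $\sum\|F_\alpha\|_2^2\le2\|\mathcal E_k\|_2^2$. Also $D^*F\equiv\sum F_\alpha\langle L_{i\alpha}X,Z\rangle$. The map $E_\alpha\mapsto L_{i\alpha}X$ has norm at most $2\|A\|$, so for $k\le2$ the last polynomial has norm at most $C\|A\|\|\mathcal E_k\|_2$. We move it into $\mathcal E_{k+1}$, first for $k=1$ and then for $k=2$. This preserves \eqref{Ek}.

By independence, $S$ can be replaced by $X$ in the definition of $\equiv$. Comparing Taylor coefficients, we see that the parts of degree one and two are now
$$\E\big(X\langle Z,X\rangle\big)=\frac{m_2\,Z}{1-d^{-2}},\qquad \tfrac12\E\big(X\langle Z,X\rangle^2\big)=\frac{m_3\,(Z^2-\tr Z^2)}{(1-d^{-2})(1-4d^{-2})},$$
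the second being zero if $d=2$. The form of these expressions follows from unitary invariance. The constants follow by applying $\sum\tr(E_\alpha\partial_{z_\alpha}\,\cdot\,)$ and $\sum\tr(E_\alpha E_\beta\partial_{z_\alpha}\partial_{z_\beta}\,\cdot\,)$ and using \eqref{magic}; they are the matrix cumulants of \cite{CC,LZ}.

Now sum over $i$. Replacing the moments of $A_i$ by those of $\mu_i$ in the main terms changes them by a factor $1+O(C^kd^{-2})$, and we put the difference in $\mathcal E_k$.
\end{proof}

For $j\ge0$ and $a\ge2$ put
$$\Xi_j=[Z^j]\ \text{ if }j\le K,\qquad \Xi_{a,j}=[\Tr(Z^a)Z^j]\ \text{ if }a+j\le K.$$
For all other indices these symbols are zero. From now on, $O(t)$ denotes a random matrix with $\|\cdot\|_2\le Ct$. Proposition \ref{apriori} and \eqref{mono} give
\begin{equation}\label{sizes}
\Xi_j=O(C^j),\qquad\Xi_{a,j}=O(C^{a+j}),\qquad\tr\Xi_{a,j+1}=O(C^{a+j}/d).
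\end{equation}

\begin{lem}\label{rec}
For all $j\ge0$ and $a\ge2$,
\begin{align}
T\Xi_j&=\Xi_{j-1}+\sum_{k\ge2}r_k^\infty\Xi_{j+k-1}\label{R1}\\
&\qquad+\frac1d\sum_{a\ge2}\Big(\Xi_{a,j-1-a}+\sum_{k\ge a}q_{k,a}\Xi_{a,j+k-a}\Big)+O(C^j/d^2),\notag\\
T\Xi_{a,j}&=\Xi_{a,j-1}+\sum_{k\ge2}r_k^\infty\Xi_{a,j+k-1}+O(C^{a+j}/d).\label{R2}
\end{align}
\end{lem}

\begin{proof}
Let $P$ be $Z^j$ or $\Tr(Z^a)Z^j$, and suppose first that its degree $t$ is at most $K$. Use \eqref{leibniz}, Lemma \ref{loop} and the identities
$$\sum_\alpha E_\alpha\partial_{z_\alpha}Z^j=\sum_{l=0}^{j-1}\tr(Z^l)Z^{j-1-l}-\frac j{d^2}Z^{j-1},\qquad\sum_\alpha E_\alpha\partial_{z_\alpha}\Tr Z^a=\frac ad\Pi Z^{a-1}.$$
By H\"older's inequality, Gaussian hypercontractivity and \eqref{mono}, $\|\mathcal E_kP\|_2\le C^{k+t}\|\mathcal E_k\|_2$. So Proposition \ref{apriori} and \eqref{mono} bound all error terms as stated. A term of degree $t+k>K$ which our convention discards is $O(C^{t+k}\eps^{k-1})$. Since $d^2\le4^{t+k}$, the sum of these terms is $O(C^t/d^2)$. If $t>K$, the assertions follow from \eqref{sizes} and $d^2\le4^t$.
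\end{proof}

\subsection{The logarithmic derivative}
We can now prove the first theorem.

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{rk} and \eqref{convex}, $V$ is well defined and uniformly convex. Take $\eta=(\eps/d)^6$, and put $\Delta_j=\Xi_{j-1}-T\Xi_j+\sum_{k\ge2}r_k\Xi_{j+k-1}$. By \eqref{R1}, \eqref{sizes} and \eqref{rk}, we have $\Delta_j=O(C^j/d)$. For $j=0,1$ we repeat the computation of Lemma \ref{rec}, using the exact terms of degree one and two in Lemma \ref{loop}. Every term of higher degree carries a factor $\eps^2$, so
$$\Delta_0=\frac{r_3}d\,\Xi_{2,0}+O(\eps^2/d),\qquad\Delta_1=d^{-2}I+O(\eps/d).$$
On the event $\|T\|\le\rho_0/8$, Lemma \ref{solve} gives
$$\Xi_1-V'(T)=\sum_{l\ge0}b_l(T)\Delta_l.$$
By \eqref{bl}, the terms with $l\ge2$ add up to $O(\eps^2/d)$. We have $r_3=O(\eps)$ and $T=O(1)$, and $T\Xi_{2,0}=O(1)$ by \eqref{R2}. So \eqref{bl} lets us replace $b_l(T)$ by $b_l(0)$ for $l=0,1$, with an error $O(\eps^2/d)$. Since $\Xi_{2,0}$ is a scalar, we obtain
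\begin{equation}\label{first}
\Xi_1=V'(T)+\zeta I+O(\eps^2/d),\qquad\text{with a scalar }\zeta=O(\eps/d).
\end{equation}
The complementary event has probability at most $e^{-cd/\eps^2}$. By \eqref{score} and Lemma \ref{tau}, the operator norms of $\Xi_1$ and $V'(T)$ are bounded in $L^4$ by $C/\eta$. Hence \eqref{first} holds on the whole space, with $\zeta=0$ on that event.

The gradient of $d\Tr V$ on $\HH$ is $\Pi V'$. Thus \eqref{lsi}, \eqref{score} and \eqref{first} give
$$\tv(T,\nu_V)\le d\,\|\Xi_1-\Pi V'(T)\|_2\le C\eps^2.$$
Next let $\widehat T=T+\gamma I/d$. Since $|I/d|=1$, the logarithmic derivative of its density is $-\Xi_1-\gamma I/d$. By \eqref{convex}, $V'(\widehat T)=V'(T)+\gamma I/d+O(\eps/d)$. Therefore
\begin{equation}\label{ent}
2\tv(\widehat T,\widehat\nu_V)^2\le\operatorname{Ent}(\widehat T\,|\,\widehat\nu_V)\le C\eps^2.
\end{equation}
In both cases Lemma \ref{unsmooth} lets us replace $T$ by $S$.
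\end{proof}

The exponent in the first bound is optimal, for any choice of an approximating law which depends only on $p$.

\begin{prop}\label{sharp}
Let $d=2$, and let $S_n$ be the sum given by \eqref{hyp} with $A_1=\dots=A_n$, so that $\eps^2=3/(4n)$. All the $S_n$ have the same expected characteristic polynomial, and $\tv(S_n,S_{2n})\ge c/n$ for large $n$.
\end{prop}

\begin{proof}
The polynomial is $x^2-3/4$. Each summand is uniform on the sphere of radius $t=\sqrt{3/n}$ in $\HH\cong\mathbb R^3$. Hence
$$\E\cos\langle E_1,S_n\rangle=(\sin t/t)^n=e^{-1/2}\Big(1-\frac1{20n}+O(n^{-2})\Big).\qedhere$$
\end{proof}

\section{Proof of Theorem \ref{second}}

In this section $\eta=d^{-6}$, and $h$, $s_\pm$, $\sigma_1$, $\sigma_2$, $b_l$ refer to the sequence $(r_k^\infty)$. Fix an absolute constant $B\ge10$, much larger than the constants in \eqref{sizes} and Lemma \ref{rec}, such that $\Omega=\{\|T\|\le B\}$ has probability at least $1-e^{-cd}$. Until the end of the proof of Lemma \ref{kernel}, errors are measured on $\Omega$.

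For $|z|\ge3$, Rouch\'e's theorem shows that $h(z,\cdot)$ has a unique zero in the unit disc. We call it $s_-(z)$. By the definition of the free cumulants, it is the Cauchy transform of $\mu$. So $\mu$ is supported in $[-3,3]$. By analytic continuation, the Cauchy transform satisfies $s^2-\sigma_1s+\sigma_2=0$ at all points of $|z|<4B$ outside the support. It is therefore bounded, and $\mu$ has no atoms.

Let $Y_a$ be the scalar with $\Xi_{a,0}=Y_aI$. We first show that it is almost a linear statistic.

\begin{lem}\label{linear}
There are functions $f_a$, $a\ge2$, which depend only on $\mu_1,\dots,\mu_n$, such that
$$Y_a=\Tr f_a(T)+O(C^a/d),\qquad\int f_a\,d\mu=0.$$
They are holomorphic and bounded by $C^a$ on $|y|\le3B$, and real for real $y$.
\end{lem}

\begin{proof}
Let $|z|=4B$. For small $\eps_0$, the other zero satisfies $|s_+(z)-z|\le1$. Put
$$P(s)=\frac{s_--s}{h(z,s)}=\frac{b(z,s)}{s_+-s}=\sum_{j\ge0}P_js^j.$$
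Then $P_0=s_-$ and $|P_j|\le(2B)^{-j}$, so the errors in Lemma \ref{rec} are summable against $(P_j)$.

Fix $a$. Let $y_j=\tr((z-T)^{-1}\Xi_{a,j})$ for $j\ge0$, and let $y_{-1}=Y_a$. By \eqref{R2} and \eqref{sizes},
$$y_{j-1}-zy_j+\sum_{k\ge2}r_k^\infty y_{j+k-1}=O(C^{a+j}/d),\qquad j\ge0.$$
Multiply the equation of index $j+l$ by $P_l$ and sum over $l$. Since $Ph=s_--s$, we get $s_-y_{j-1}-y_j=O(C^{a+j}/d)$. Hence
\begin{equation}\label{yj}
\tr\big((z-T)^{-1}\Xi_{a,j}\big)=s_-^{j+1}Y_a+O(C^{a+j}/d).
\end{equation}
In the same way, multiplying \eqref{R1} by $P_j$ and summing gives
$$I=(z-T)\sum_jP_j\Xi_j+\frac1d\sum_{j,a}P_j\Big(\Xi_{a,j-1-a}+\sum_{k\ge a}q_{k,a}\Xi_{a,j+k-a}\Big)+O(d^{-2}).$$
Multiply by $(z-T)^{-1}$ and take the trace. We have $\Tr\Xi_0=d$, $\Tr\Xi_1=0$ and $\Tr\Xi_a=Y_a$. Together with \eqref{yj} this yields
\begin{equation}\label{res}
\Tr(z-T)^{-1}-d\,s_-(z)=\sum_{a\ge2}\Lambda_a(z)Y_a+O(1/d),
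\end{equation}
where
$$\Lambda_a(z)=\sum_{j\ge a}P_js_-^{j-a}+s_-P(s_-)\sum_{k\ge a}q_{k,a}s_-^{k-a}.$$
The second term is at most $(C\eps)^{a-1}$ in modulus. The first one equals
$$\frac1{2\pi\mathrm i}\oint_{|s|=1}\frac{P(s)s^{-a}}{s-s_-}\,ds=-\frac1{2\pi\mathrm i}\oint_{|s|=1}\frac{s^{-a}\,ds}{h(z,s)}=s_+^{-a-1}s_+'(z)+O(\rho_0^{-a-1}).$$
In the last step we moved the contour to $|s|=\rho_0$ and used $s_+'=s_+/\partial_sh(z,s_+)$.

For $k\ge2$ define
$$g_k(y)=\frac1{2\pi\mathrm i}\oint_{|z|=4B}s_+(z)^k\Big(\frac1{z-y}-s_-(z)\Big)dz.$$
Then $\int g_k\,d\mu=0$, and $|g_k|\le C^k$ on $|y|\le3B$. The curve $s_+(z)$ winds once around $0$. So integrating \eqref{res} against $s_+^k\,dz$ gives
$$\Tr g_k(T)=Y_k+\sum_{a\ge2}N_{ka}Y_a+O(C^k/d),\qquad|N_{ka}|\le C^k(C\eps)^{a-1},$$
where the $N_{ka}$ are real and depend only on $\mu_1,\dots,\mu_n$. Give sequences the norm $\sup_aC_1^{-a}\|\cdot\|$, with $C_1$ a large absolute constant. For small $\eps_0$ the matrix $N$ has norm at most $1/2$, and we take $(f_a)=(1+N)^{-1}(g_k)$.
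\end{proof}

For a function $\omega(x,y)$ and a Hermitian matrix $X$ with eigenvalues $\lambda_l$, write $F_\omega(X)=\frac1d\sum_l\omega(X,\lambda_l)$.

\begin{lem}\label{kernel}
There is a function $\omega$, holomorphic and bounded by $C\eps$ on $|x|,|y|\le3B$ and depending only on $\mu_1,\dots,\mu_n$, such that $\int\omega(x,y)\,d\mu(y)=0$ and
\begin{equation}\label{secondorder}
\Xi_1=V_\infty'(T)+F_\omega(T)+O(d^{-2}).
\end{equation}
\end{lem}

\begin{proof}
Let $u_j=\sum_{l=0}^js_+^ls_-^{j-l}$, with $u_j=0$ for $j<0$. Then $u_{j+1}=\sigma_1u_j-\sigma_2u_{j-1}$ for $j\ge0$, and $|u_j|\le C^j$ on $|x|\le3B$. By \eqref{R2}, Lemma \ref{solve} and induction on $j$,
$$\Xi_{a,j}=Y_au_j(T)+O(C^{a+j}/d).$$
Insert this in \eqref{R1} and apply Lemma \ref{solve} again. We get
$$\Xi_1=V_\infty'(T)+\frac1d\sum_{a\ge2}Y_ae_a(T)+O(d^{-2}),$$
where
$$e_a=-\sum_{l\ge0}b_l\Big(u_{l-1-a}+\sum_{k\ge a}q_{k,a}u_{l+k-a}\Big).$$
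By \eqref{bl}, $|e_a|\le(C\eps)^{a-1}$ on $|x|\le3B$. By Lemma \ref{linear} we can take $\omega(x,y)=\sum_ae_a(x)f_a(y)$.
\end{proof}

Extend $\omega$ from $[-2B,2B]^2$ to a function in $C_c^\infty(\mathbb R^2)$. Since $\PP(\Omega^c)\le e^{-cd}$ and $\eta=d^{-6}$, \eqref{score} shows that \eqref{secondorder} holds on the whole probability space. To apply \eqref{lsi} we must replace $F_\omega$ by a gradient.

\begin{lem}\label{sym}
There is a symmetric function $W$, analytic on $[-2B,2B]^2$, with $C^2$ norm at most $C\eps$ there and with $\int W(x,y)\,d\mu(y)=0$, such that $\Pi F_\omega(X)=\Pi F_{\partial_xW}(X)$ for all $X\in\HH$ with $\|X\|\le B$.
\end{lem}

\begin{proof}
Let $H(x,y)$ be obtained from $\partial_y\omega(x,y)$ by subtracting its $\mu$-mean in $x$, and then the $\mu$-mean of the result in $y$. We claim that $H$ is symmetric.

Replace each $A_i$ by the direct sum of many copies of itself, and renormalize as in \eqref{hyp}. This changes $\eps$ by a factor less than $2$, and does not change $\mu_i$, $V_\infty$ or $\omega$. So in proving the claim we may let $d\to\infty$. By \eqref{res}, the spectral distribution of $T$ then converges to $\mu$ in probability.

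Take $\phi_1,\phi_2\in C_c^\infty(\mathbb R)$, and consider the vector fields $\Phi_i(X)=\Pi\phi_i(X)/d$ on $\HH$. The flow of $\Phi_i$ fixes the eigenvectors and moves $\lambda_l$ with speed $\bar\phi_i(\lambda_l)/d$, where $\bar\phi_i=\phi_i-\tr\phi_i(X)$. In particular $|\Phi_i|$ and $|\partial_{\Phi_i}\Phi_j|$ are bounded uniformly in $d$. The variable $\zeta_i=\langle\Xi_1,\Phi_i\rangle-\operatorname{div}\Phi_i$, evaluated at $T$, has mean zero by \eqref{score}. Also
$$\frac{\zeta_i}d=\tr\big(\Xi_1\phi_i(T)\big)-\frac1{d^2}\sum_{j,l}\frac{\phi_i(\lambda_j)-\phi_i(\lambda_l)}{\lambda_j-\lambda_l}+\frac{\tr\phi_i'(T)}{d^2},$$
where the quotient means $\phi_i'(\lambda_j)$ for $j=l$. By \eqref{secondorder} this converges in $L^2$ to a constant, which must be zero. Thus $\|\zeta_i\|_{L^2}=o(d)$.

Regard $\Xi_1$ as the vector field $-\nabla\log f$, which is Lipschitz because $S$ is bounded. The field $F=\Xi_1-\Pi V_\infty'-\Pi F_\omega$ satisfies $\E|F(T)|^2\le C/d^2$ by \eqref{secondorder}. Integration by parts gives
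$$\E\langle\partial_{\Phi_1}F,\Phi_2\rangle=\E\langle F,\zeta_1\Phi_2-\partial_{\Phi_1}\Phi_2\rangle\longrightarrow0,$$
and the same holds with the indices exchanged. Subtract the two relations. The first two terms of $F$ are gradients, so they cancel, as do the terms containing $\partial_x\omega$. What remains is
$$\E\,\frac1{d^2}\sum_{j,l}\partial_y\omega(\lambda_j,\lambda_l)\big(\bar\phi_2(\lambda_j)\bar\phi_1(\lambda_l)-\bar\phi_1(\lambda_j)\bar\phi_2(\lambda_l)\big)\longrightarrow0.$$
Hence $\iint(H(x,y)-H(y,x))\phi_2(x)\phi_1(y)\,d\mu(x)d\mu(y)=0$. The support of $\mu$ is infinite and $H$ is analytic, so the claim follows.

Let $W$ be the function with $\partial_x\partial_yW=H$ whose $\mu$-mean in each variable is zero. It is symmetric, and Cauchy's estimates bound its $C^2$ norm by $C\eps$. The difference $\omega-\partial_xW$ has $\mu$-mean zero in $y$, and its $y$-derivative is a function of $x$ plus a function of $y$. Since $\mu$ is centered, this difference has the form $\alpha(x)y+\beta(y)$. It contributes $\alpha(X)\tr X+\tr\beta(X)$ to $F_\omega(X)$, which is a scalar for $X\in\HH$.
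\end{proof}

\begin{proof}[Proof of Theorem \ref{second}]
Multiply $W$ by $\chi(x)\chi(y)$, where $\chi$ is a fixed smooth function supported in $(-2B,2B)$ and equal to $1$ near $[-B,B]$. Let
$$\Psi=d\sum_jV_\infty(\lambda_j)+\frac12\sum_{j,l}W(\lambda_j,\lambda_l).$$
As a function of $(\lambda_j)$, the second sum has Hessian of norm at most $C\eps d$. By \eqref{convex}, $\Psi-|X|^2/4$ is therefore convex on $\HH$. Moreover $\nabla\Psi=\Pi(V_\infty'+F_{\partial_xW})$. By \eqref{secondorder}, Lemma \ref{sym} and $\PP(\Omega^c)\le e^{-cd}$,
$$\E|\Xi_1-\nabla\Psi(T)|^2\le C/d^2.$$
Now \eqref{lsi} and Lemma \ref{unsmooth} finish the proof.
\end{proof}

\begin{rem}
Let $d$ be even, and let $S$ be the normalized sum of $n$ independent uniformly distributed Hermitian involutions of trace zero, with $n$ above an absolute constant. Then $\mu$ is a Kesten-McKay law, and $s_\pm$ are the roots of $(n-x^2)s^2-(n-2)xs+n-1$. So
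$$V_\infty(x)=-\frac{n-2}2\log\Big(1-\frac{x^2}n\Big),\qquad|x|\le c\sqrt n,$$
which is the potential of a Jacobi ensemble. Since $r_3=r_3^\infty=0$, the proof of Theorem \ref{main} applies with $V_\infty$ in place of $V$. It gives $\tv(S,\nu_{V_\infty})\le C/n$ for every even $d$.
\end{rem}

\begin{rem}
By \eqref{ent}, the entropy inequality and Lemma \ref{unsmooth}, every Borel set $\mathcal A$ satisfies
$$\PP\Big(S+\frac\gamma dI\in\mathcal A\Big)\le\frac{C}{\log(1/\widehat\nu_V(\mathcal A))}+\frac C{d^2}.$$
So, for $\eps\le\eps_0$, any property which holds with probability tending to one in the determinantal ensemble $\widehat\nu_V$ as $d\to\infty$ also does so for $S+\gamma I/d$. This does not require $\eps\to0$.
\end{rem}

We end with the limits of these results. Some hypothesis on the summands is necessary. Indeed, the sum of two involutions as above has a symmetric spectrum, so its law is singular for $d\ge4$. We do not know how few summands suffice in Theorem \ref{second}, and we have not treated orthogonal or symplectic rotations.

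\end{document}
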